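# Bregman proximal augmented Lagrangian via Fenchel's equality: A short proof of dual and ergodic convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorems of Laude and Patrinos for the Bregman proximal augmented Lagrangian method with relative errors. The primal kernel is finite, differentiable and super-coercive, the step-sizes are bounded away from zero, and some saddle-point lies in the domain of the kernels. A single inequality yields both dual asymptotic convergence and the ergodic gap estimate. The proof needs neither boundedness of the iterates nor the axioms of a Bregman function. Primal optimality of ergodic limit points is proved under a local condition on the domain of the dual kernel. This condition is absent from the original statement, and an example shows that it cannot be dropped. If the dual kernel is a Bregman function, the whole dual sequence converges.

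**Keywords:** augmented Lagrangian · Bregman distance · conjugate duality · Fenchel–Young inequality · proximal point

**AMS Subject Classification:** 65K05 · 90C25 · 90C46

## 1 Introduction

This paper simplifies the analysis of the Bregman proximal augmented Lagrangian method with relative errors. The method is the inexact proximal point scheme of Solodov and Svaiter [9], applied to the saddle-point operator of a convex program. The difficulty is that the multipliers may approach the boundary of the domain of the dual kernel. Working, like Eckstein [3], with a perturbation function $F$ and its conjugate, Laude and Patrinos established dual asymptotic convergence [6, Theorem 3.6] and ergodic convergence [6, Theorem 3.9] in this situation. Their ergodic analysis follows Yan and He [10].

The proof of dual convergence in [6] first shows that three sequences of iterates are bounded, using the convergence consistency theorem [9, Theorem 2.4]. It then shows that the primal residual and a dual pairing vanish, and finally estimates a limit superior and a limit inferior separately. The ergodic theorem rests on a second one-step estimate. Laude [5] has since treated composite problems with a wider class of primal kernels, which we do not consider. That work starts from the same Fejér and summability lemmas [5, Lemmas 3.12 and 3.13]. Beyond these lemmas, our comparison of proofs is with [6] only.

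Two observations remove most of these steps.

1. Fenchel's equality rewrites the inner product in the one-step estimate of [9] in terms of values of $F$ and $F^*$. At a saddle-point, the dual error then appears as a nonnegative summable term, up to a term linear in the primal residual. At an arbitrary point, the same inequality is the ergodic estimate.
2. Adding two Bregman distances eliminates the inexact primal point. Strict convexity of the conjugate primal kernel then forces the primal residual to vanish.

The ingredients are classical. The first is the splitting that makes subdifferentials paramonotone [4]. The second is the Jensen difference of Burbea and Rao [2], known to be the minimum of a sum of Bregman distances [1]. Our contribution is to use them in place of the steps listed above.

Under Assumption 3.1, which is weaker than what [6] uses, we recover both theorems. The one exception is the primal assertion of [6, Theorem 3.9]. It is false as printed (Example 3.5), and we prove it under the domain condition (C) below.

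Notation follows [8], and $\Gamma_0$ denotes the class of proper, lsc, convex functions.

## 2 Preliminaries

Let $F\in\Gamma_0(\mathbb R^n\times\mathbb R^m)$. The primal problem is to minimize $F(\cdot,0)$, and the dual problem is to maximize $-F^*(0,\cdot)$. The Lagrangian and the saddle-point operator are

$$
L(x,y):=\inf_{u}\{F(x,u)-\langle u,y\rangle\},\qquad T(x,y):=\partial_xL(x,y)\times\partial_y(-L)(x,y).
$$

The definitions of $F^*$ and $L$ give, for all $x,v\in\mathbb R^n$ and $y,u\in\mathbb R^m$,

$$
\langle v,x\rangle-F^*(v,y)\ \le\ L(x,y)\ \le\ F(x,u)-\langle u,y\rangle. \tag{1}
$$

By [8, Proposition 11.48], $(v,u)\in T(x,y)$ means $(v,y)\in\partial F(x,u)$. By [8, Proposition 11.3], this is Fenchel's equality:

$$
(v,u)\in T(x,y)\iff F(x,u)+F^*(v,y)=\langle v,x\rangle+\langle u,y\rangle. \tag{2}
$$

We use two further textbook facts.

- $F^*\in\Gamma_0$ and $F^{**}=F$ [8, Theorem 11.1].
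- If $\psi:\mathbb R^n\to\mathbb R$ is convex, differentiable and super-coercive, then $\psi^*$ is finite (hence continuous), super-coercive and strictly convex [8, Theorems 11.8(d) and 11.13].

The model problem is

$$
\min_x f(x)\quad\text{subject to}\quad Ax\le b, \tag{3}
$$

with $f\in\Gamma_0(\mathbb R^n)$. Here $F(x,u)=f(x)$ if $Ax+u\le b$, and $F(x,u)=+\infty$ otherwise. Then $\operatorname{dom}F^*\subseteq\mathbb R^n\times\mathbb R^m_+$, and $L(x,y)=f(x)+\langle y,Ax-b\rangle$ for $y\ge0$.

## 3 Convergence of the method with relative errors

For a convex function $h$ that is differentiable at $b$, write $D_h(a,b):=h(a)-h(b)-\langle\nabla h(b),a-b\rangle\ge0$. Given kernels $\psi$ and $\phi$, we consider any sequences with $y^k\in\operatorname{int}\operatorname{dom}\phi$ that satisfy, for all $k\ge0$,

$$
(v^{k+1},u^{k+1})\in T(s^{k+1},y^{k+1}), \tag{4}
$$

$$
\nabla\psi(x^{k+1})=\nabla\psi(x^k)-\sigma_kv^{k+1},\qquad \nabla\phi(y^{k+1})=\nabla\phi(y^k)-\sigma_ku^{k+1}, \tag{5}
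$$

$$
D_\psi(s^{k+1},x^{k+1})\le\rho\,d_k,\qquad\text{where } d_k:=D_\psi(s^{k+1},x^k)+D_\phi(y^{k+1},y^k). \tag{6}
$$

For Legendre kernels this is the algorithm [6, (17)–(20)].

**Assumption 3.1.**

(i) $\psi:\mathbb R^n\to\mathbb R$ is convex, differentiable and super-coercive, and $\phi\in\Gamma_0(\mathbb R^m)$ is differentiable on $\operatorname{int}\operatorname{dom}\phi$.

(ii) $0\le\rho<1$ and $\inf_k\sigma_k>0$.

(iii) There are $x^\star\in\mathbb R^n$ and $y^\star\in\operatorname{dom}\phi$ with $F(x^\star,0)=-F^*(0,y^\star)=:\theta$.

By (1) with $u=0$ and $v=0$, the points $x^\star$ and $y^\star$ are primal and dual solutions, and $\theta\in\mathbb R$ is the optimal value. The requirement $y^\star\in\operatorname{dom}\phi$ is tacit in [6], where the distance from a saddle-point to the initial point must be finite. It is also unavoidable there. The kernels of [6] have closed domain, so every limit point of the dual iterates lies in $\operatorname{dom}\phi$.

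Put $\Phi(x,y):=\psi(x)+\phi(y)$, $z^k:=(x^k,y^k)$, and

$$
P_k(y):=F(s^k,u^k)-\langle u^k,y\rangle,\qquad Q_k(x):=F^*(v^k,y^k)-\langle v^k,x\rangle\qquad(k\ge1).
$$

These quantities are finite by (2) and (4). The following lemma is the estimate of [9, Lemma 4.1] with Fenchel's equality inserted.

**Lemma 3.2** (one-step inequality)**.** *Under Assumption 3.1(i), every $z=(x,y)\in\operatorname{dom}\Phi$ satisfies*

$$
D_\Phi(z,z^{k+1})+\sigma_k\big(P_{k+1}(y)+Q_{k+1}(x)\big)+(1-\rho)d_k\le D_\Phi(z,z^k). \tag{7}
$$

*Proof.* Let $p:=(s^{k+1},y^{k+1})$ and $w:=(v^{k+1},u^{k+1})$. In the difference $D_\Phi(z,z^{k+1})-D_\Phi(z,z^k)$ the term $\Phi(z)$ cancels. The difference is therefore affine in $z$, with slope $\sigma_kw$ by (5). Its value at $p$ is at most $-(1-\rho)d_k$ by (6). Hence

$$
D_\Phi(z,z^{k+1})-D_\Phi(z,z^k)\le-(1-\rho)d_k-\sigma_k\langle w,p-z\rangle.
$$

By (2) and (4), $\langle w,p-z\rangle=P_{k+1}(y)+Q_{k+1}(x)$. □

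Testing (7) at a saddle-point gives [6, Theorem 3.6].

**Theorem 3.3** (dual asymptotic convergence)**.** *Under Assumption 3.1, $v^k\to0$ and $F^*(v^k,y^k)\to\min F^*(0,\cdot)$. Every limit point of $\{y^k\}$ is a dual solution.*

*Proof.* By (1), $P_k(y^\star)\ge-F^*(0,y^\star)=\theta$ and $Q_k(x^\star)\ge-F(x^\star,0)=-\theta$. Thus

$$
\Delta_k:=Q_k(x^\star)+\theta=F^*(v^k,y^k)-F^*(0,y^\star)-\langle v^k,x^\star\rangle\ \ge\ 0,
$$

and (7) at $z^\star:=(x^\star,y^\star)$ gives

$$
D_\Phi(z^\star,z^{k+1})+\sigma_k\Delta_{k+1}+(1-\rho)d_k\le D_\Phi(z^\star,z^k). \tag{8}
$$

So $D_\Phi(z^\star,z^k)$ is nonincreasing, $\Delta_k\to0$ and $d_k\to0$.

To show that $v^k\to0$, put $\xi^k:=\nabla\psi(x^k)$, so that

$$
D_\psi(s,x^k)=\psi(s)+\psi^*(\xi^k)-\langle s,\xi^k\rangle\qquad\text{for all }s.
$$

For $s=x^\star$ the left side is bounded by (8). Since $\psi^*$ is super-coercive, $\{\xi^k\}$ is bounded. For $s=s^{k+1}$ we add the identities with indices $k$ and $k+1$. By (6) and the definition of $\psi^*$,

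$$
2d_k\ \ge\ D_\psi(s,x^k)+D_\psi(s,x^{k+1})\ \ge\ \psi^*(\xi^k)+\psi^*(\xi^{k+1})-2\psi^*\Big(\frac{\xi^k+\xi^{k+1}}2\Big).
$$

Since $d_k\to0$ and $\psi^*$ is continuous and strictly convex, every limit point of the bounded sequence $(\xi^k,\xi^{k+1})$ has equal components. Hence $\sigma_kv^{k+1}=\xi^k-\xi^{k+1}\to0$, and so $v^k\to0$.

Now $\Delta_k\to0$ gives $F^*(v^k,y^k)\to F^*(0,y^\star)$. As $F^*$ is lsc, every limit point $y^\infty$ of $\{y^k\}$ satisfies $F^*(0,y^\infty)\le F^*(0,y^\star)$. □

Testing (7) at an arbitrary point gives the ergodic theorem [6, Theorem 3.9]. For $K\ge1$ let

$$
\tau_K:=\sum_{k=0}^{K-1}\sigma_k,\qquad(\breve s^K,\breve y^K,\breve v^K,\breve u^K):=\frac1{\tau_K}\sum_{k=0}^{K-1}\sigma_k\,(s^{k+1},y^{k+1},v^{k+1},u^{k+1}).
$$

For the primal assertion, the kernel must not cut off admissible multipliers near $y^\star$:

**(C)** There is a neighborhood $U$ of $y^\star$ such that $(v,y)\in\operatorname{dom}F^*$ and $y\in U$ imply $y\in\operatorname{dom}\phi$.

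This holds if $y^\star\in\operatorname{int}\operatorname{dom}\phi$. It also holds if $\operatorname{dom}F^*\subseteq\mathbb R^n\times\operatorname{dom}\phi$, as for problem (3) with the entropy kernel. A global condition of the latter kind is imposed in [5, Section 4.3].

**Theorem 3.4** (ergodic convergence)**.** *Under Assumption 3.1, for all $x\in\mathbb R^n$ and $y\in\operatorname{dom}\phi$,*

$$
L(\breve s^K,y)-L(x,\breve y^K)\le\frac{D_\psi(x,x^0)+D_\phi(y,y^0)}{\tau_K}. \tag{9}
$$

*Every limit point of $\{\breve y^K\}$ is a dual solution. If (C) holds, every limit point of $\{\breve s^K\}$ is a primal solution.*

*Proof.* Let $z=(x,y)$. We apply (1), then convexity of $F$ and $F^*$, then the sum of (7) over $k<K$:

$$
\begin{aligned}
L(\breve s^K,y)-L(x,\breve y^K)&\le F(\breve s^K,\breve u^K)-\langle\breve u^K,y\rangle+F^*(\breve v^K,\breve y^K)-\langle\breve v^K,x\rangle\\
&\le\frac1{\tau_K}\sum_{k=0}^{K-1}\sigma_k\big(P_{k+1}(y)+Q_{k+1}(x)\big)\le\frac{D_\Phi(z,z^0)}{\tau_K}.
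\end{aligned}
$$

Each of $L(\breve s^K,y)$ and $-L(x,\breve y^K)$ is bounded above by a finite number here, so their sum is well defined. This proves (9), without using Assumption 3.1(iii).

Now bound the left side of (9) from below by (1). For $(x,u)\in\operatorname{dom}F$ and $(v,y)\in\operatorname{dom}F^*$ with $y\in\operatorname{dom}\phi$,

$$
\big[\langle v,\breve s^K\rangle-F^*(v,y)\big]+\big[\langle u,\breve y^K\rangle-F(x,u)\big]\le\frac{D_\Phi(z,z^0)}{\tau_K}\longrightarrow0. \tag{10}
$$

Let $\breve y^\infty$ be a limit point of $\{\breve y^K\}$. Take $(v,y)=(0,y^\star)$ in (10), pass to the limit, and take the supremum over $(x,u)$. This gives $F^*(0,\breve y^\infty)\le-\theta$, so $\breve y^\infty$ is a dual solution.

Let $\breve s^\infty$ be a limit point of $\{\breve s^K\}$, and take $(x,u)=(x^\star,0)$ in (10). In the limit, the concave function $g(v,y):=\langle v,\breve s^\infty\rangle-F^*(v,y)$ satisfies $g(v,y)\le\theta=g(0,y^\star)$ whenever $y\in\operatorname{dom}\phi$. By (C), $(0,y^\star)$ is a local maximizer of $g$, hence a global one. Therefore $F(\breve s^\infty,0)=F^{**}(\breve s^\infty,0)=\sup g=\theta$. □

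The proof in [6] lets $y$ range over all of $\mathbb R^m$ in its last step, although (9) is available only on $\operatorname{dom}\phi$. The next example satisfies the hypotheses of [6] and shows that a condition such as (C) is needed.

**Example 3.5.** Let $n=m=1$ and let $F$ be the indicator function of $\{x+u=0\}$. Then $L(x,y)=xy$, and $(0,0)$ is the only saddle-point. Take $\psi(x)=x^2/2$, $\phi(y)=y\log y-y$ on $[0,\infty)$, $\sigma_k=1$ and $\rho=0$. The iteration becomes

$$
s^{k+1}=x^{k+1}=x^k-y^{k+1},\qquad\log y^{k+1}=\log y^k+x^{k+1}.
$$

It is well defined because $y\mapsto y+\log y$ maps $(0,\infty)$ bijectively onto $\mathbb R$. Starting from $(x^0,y^0)=(-1,1)$, we get $x^k\le-1$ and $0<y^k\le e^{-k}$. Hence $s^k$ and $\breve s^K$ converge to $-1-\sum_{k\ge1}y^k$, which is infeasible.

For problem (3), the argument of Yan and He [10, Theorem 3.1] turns (9) into a rate. The result is [6, Theorem 3.10], with the factor $1/\tau_K$ that is missing from the display there.

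**Corollary 3.6** (linear inequality constraints)**.** *Consider (3) under Assumption 3.1. Let $R:=2\|y^\star\|+1$ and*

$$
M:=D_\psi(x^\star,x^0)+\sup\{D_\phi(y,y^0):y\ge0,\ \|y\|\le R\}.
$$

*Then $\max\{|f(\breve s^K)-f(x^\star)|,\ \|[A\breve s^K-b]_+\|\}\le M/\tau_K$.*

*Proof.* We may assume $M<\infty$. Put $e:=f(\breve s^K)-f(x^\star)$ and $r:=\|[A\breve s^K-b]_+\|$. By (1), $L(x^\star,\breve y^K)\le f(x^\star)\le L(\breve s^K,y^\star)$. Taking $x=x^\star$ in (9) and maximizing over $y\ge0$ with $\|y\|\le R$, the first inequality gives $e+Rr\le M/\tau_K$. The second gives $-e\le\|y^\star\|r$. So $e\le M/\tau_K$ and $(\|y^\star\|+1)r\le M/\tau_K$. The last bound controls both $r$ and $-e$. □

### 3.1 Convergence of the whole dual sequence

The axioms of a Bregman function, which [6] assumes throughout, have not been used so far. If $\phi$ satisfies them, Opial's argument [7] strengthens the conclusion of Theorem 3.3.

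**Corollary 3.7.** *In addition to Assumption 3.1, suppose that*

(a) *$\phi$ is strictly convex on $\operatorname{dom}\phi$;*

(b) *$D_\phi(y^\star,\cdot)$ is level-bounded;*

(c) *$D_\phi(y,\eta^j)\to0$ whenever $\operatorname{int}\operatorname{dom}\phi\ni\eta^j\to y$.*

*Then $\{y^k\}$ converges to a dual solution.*

*Proof.* By (8) and (b), $\{y^k\}$ is bounded. Let $y'$ and $y''$ be limit points. They lie in $\operatorname{dom}\phi$ by (c), and they are dual solutions by Theorem 3.3. So (8) applies with either of them in place of $y^\star$, and both $D_\Phi((x^\star,y'),z^k)$ and $D_\Phi((x^\star,y''),z^k)$ converge. Their difference $D_\phi(y',y^k)-D_\phi(y'',y^k)$ therefore has a limit $c$.

With $\bar y:=(y'+y'')/2$ and $J:=\phi(y')+\phi(y'')-2\phi(\bar y)$, we have

$$
D_\phi(y',y^k)+D_\phi(y'',y^k)=J+2D_\phi(\bar y,y^k)\ge J.
$$

By (c), a subsequence tending to $y'$ gives $-c\ge J$, and one tending to $y''$ gives $c\ge J$. Thus $J\le0$, and (a) yields $y'=y''$. □

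## 4 Conclusion

Under Assumption 3.1, dual asymptotic convergence and the ergodic estimate for the Bregman proximal augmented Lagrangian method both follow from inequality (7). The only boundedness used in these proofs is that of $\{\nabla\psi(x^k)\}$. The finer properties of the dual kernel enter in two places. Condition (C) gives primal optimality of ergodic limit points, and the Bregman axioms give convergence of the whole dual sequence.
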